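# How Few Fact-checkers Can Favor Real News? A Tight Bound on the Square Lattice under Weak Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial game of fake news of Jones, Pauls and Fu, pair approximation predicts that real news is favored once about a fifth of the population, chosen at random, become fact-checkers. We determine how far the best possible placement improves on this. We use their payoff matrix and asynchronous update rule on the periodic square lattice with $N$ sites and four neighbors per site. For all sufficiently large $N$ and all sufficiently small selection strengths $\beta$, we prove that $\Theta(\sqrt N+N\sqrt\beta)$ fact-checkers are necessary and sufficient to raise the invasion probability of real news above its neutral value by $\beta/1000$. Our placement is explicit and leaves all news sharers connected. Under it, fake news takes over with probability at most $e^{-\beta M/300}$ from any state with $M$ real news sharers. With asymptotically fewer fact-checkers, no placement that leaves the sharers connected changes the invasion probability at order $\beta$.

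## Significance Statement

Targeted fact-checking usually means recruiting central individuals, and a lattice has none. We show that when selection is weak and the lattice is large, targeting still saves an unbounded factor relative to any fixed density. Fact-checkers can act as walls that steer disagreement into a small, closely policed region. We also prove that the saving is optimal up to a constant factor, if real news is to gain an advantage proportional to the selection strength.

## 1 Background

Ref. [1] introduced a coordination game in which fake news earns more than real news, while static fact-checkers reward one and punish the other. Its weak selection analysis puts the critical density of randomly placed fact-checkers near one fifth. It also reports that targeting by centrality can save up to a factor of five. The square lattice is left out of that comparison because its sites are equally central, and optimal placement is named as an open problem.

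For a given network, the first-order effect of selection can be computed from coalescing random walks [2, 3]. Refs. [4, 5] studied where to place a limited number of biased sites in the Moran and voter models. They proved NP-hardness in general and gave polynomial algorithms as the bias tends to zero. In those models, choosing a site does not change the neutral dynamics. A fact-checker does change them, because it leaves the imitation network. We know of no earlier result giving the order of the number of fact-checkers required under optimal placement.

We draw on two ideas from probability. First, collisions of random walks in inhomogeneous graphs need not happen where the walks spend their time. Ref. [6] showed that two walks on the recurrent comb collide only finitely often, and Ref. [7] built a graph in which one part holds most of the stationary measure while another hosts the meetings. We need such an effect inside the square lattice, at the least possible cost in deleted sites. Second, three lineages in two dimensions rarely avoid one another [8, 9], a fact underlying the theory of planar voter model perturbations [8, 10]. We use it in the presence of arbitrarily placed obstacles.

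## 2 Methods & Model

The population occupies the torus $(\mathbb Z/L\mathbb Z)^2$, with $N=L^2$ sites of degree four. A *placement* is a set $C$ of fact-checkers. The remaining $n$ individuals are *spreaders*, who share real news ($A$) or fake news ($B$). A placement is *admissible* if the spreaders induce a connected graph. Otherwise, a single invader can never fixate.

The payoff $\pi_i$ is summed over the four neighbors of $i$, using the matrix of Ref. [1]:

$$
\begin{array}{c|ccc}
 &A&B&C\\ \hline
A&1&0&1\\
B&0&2&-4\\
C&0&0&0
\end{array}
$$

We use the asynchronous death-birth rule analyzed in the Supplementary Information of Ref. [1]. A uniformly chosen spreader selects one of her four neighbors $j$ with probability proportional to $e^{\beta\pi_j}$. She copies $j$ if $j$ is a spreader, and otherwise keeps her strategy.

The invasion probability $\rho_A$ is the probability that one uniformly placed $A$ fixates among $n-1$ players of $B$. We define $\rho_B$ symmetrically. For admissible placements, both equal $1/n$ when $\beta=0$. Selection *favors real news* if $\rho_A>1/n$.

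## 3 Results

### 3.1 Targeted Fact-checking at Vanishing Density

**Theorem 1.** *There are absolute constants $K,L_0,\beta_0>0$ such that, for every $L\ge L_0$ and $0<\beta\le\beta_0$, some admissible placement with*
$$|C|\le K\big(\sqrt N+N\sqrt\beta\big)$$
*satisfies*
$$\rho_A\ge \frac1n+\frac{\beta}{1000},\qquad \rho_B\le \frac1n\,e^{-\beta n/1000}.$$
*Under this placement, fake news fixates with probability at most $e^{-\beta M/300}$ from every state with $M$ real news sharers.*

No relation between $\beta$ and $N$ is assumed. In particular, we may fix a small $\beta$, let $N$ grow, and assign initial strategies by fair coin flips as in Ref. [1]. A fact-checker density of $O(\sqrt\beta)$ then eradicates fake news with probability $1-e^{-\Omega(\beta N)}$.

The placement divides the lattice into blocks whose side is of order $\min(L,\beta^{-1/2})$. Thin walls divide each block into rooms of many sizes, each entered through a long neck. Halls join the necks to small regions in which every spreader has a fact-checker as a neighbor. Two ancestral lineages usually meet in one of these regions before they meet in a room. Forward in time, this concentrates disagreement where real news has the advantage.

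### 3.2 Limits of Targeted Fact-checking

**Theorem 2.** *Consider any sequence of admissible placements with $L\to\infty$, $\beta\to0^+$ and $|C|=o(\sqrt N+N\sqrt\beta)$. Then*
$$\rho_A=\frac{e^{5\beta/2}-1}{e^{5\beta n/2}-1}+o(\beta). \tag{1}$$

The main term is the fixation probability of a mutant with a constant disadvantage. It does not depend on where the fact-checkers are. Both theorems are proved in the Supplementary Information.

### 3.3 The Critical Number of Fact-checkers

**Corollary.**

*(a) For all sufficiently large $L$ and sufficiently small $\beta>0$, the smallest admissible placement with $\rho_A\ge 1/n+\beta/1000$ has size $\Theta(\sqrt N+N\sqrt\beta)$.*

*(b) Fix $\Gamma>0$. For all sufficiently large $L$ and $0<\beta\le\Gamma/N$, the smallest admissible placement with $\rho_A>1/n$ has size $\Theta(\sqrt N)$, with constants depending on $\Gamma$.*

*Proof.* Theorem 1 gives the upper bounds. If either lower bound failed, we could extract a sequence of counterexamples to which Theorem 2 applies. With $\theta=5\beta/2$, the main term of (1) is
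$$\Big(\sum_{j=0}^{n-1}e^{j\theta}\Big)^{-1}\le\frac{1}{n\,(1+(n-1)\theta/2)}.$$
This is always at most $1/n$, and it is $1/n-\Omega(\beta)$ when $\beta n$ is bounded. Either way we reach a contradiction. ∎

## 4 Discussion and Conclusion

On the square lattice under weak selection, these results settle the placement problem of Ref. [1] up to a constant factor, in the sense of the Corollary. The optimal density has order $N^{-1/2}+\sqrt\beta$. It tends to zero although no site is more central than any other, because fact-checkers influence where disagreement occurs as well as who wins it.

The results are asymptotic, and our constants are large. They say nothing about the simulations of Ref. [1] at $N=900$ and $\beta=0.5$. We have not treated other neighborhoods or update rules. When $\beta N\to\infty$, Theorem 2 rules out an advantage of order $\beta$, but leaves open whether fewer fact-checkers could achieve the bare inequality $\rho_A>1/n$.

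# Supplementary Information

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ when both directions hold. In Sections S1–S4, implied constants are absolute.

## S1 The Drift of Real News

Let $x_i=1$ if spreader $i$ plays $A$ and $x_i=0$ otherwise. Write $i\sim j$ for adjacent spreaders, and $d_i$ for the degree of $i$ in the spreader graph. Put
$$M=\sum_i x_i,\qquad \chi(u,v)=|x_u-x_v|,\qquad \delta_i=\sum_{j\sim i}\chi(i,j),\qquad \delta=\sum_i\delta_i .$$

We let each spreader update at rate 4 in continuous time, which does not affect fixation probabilities. Call a change of strategy a *flip*, and let $\mathcal G_\beta$ be the generator. Spreader $i$ copies $j\sim i$ at rate $1+\beta(\pi_j-\bar\pi_i)+O(\beta^2)$, where $\bar\pi_i=\frac14\sum_{l\sim i}\pi_l$. Hence
$$\mathcal G_\beta M=\beta D+O(\beta^2\delta),\qquad D=\sum_iD_i,\qquad D_i=\sum_{j\sim i}(x_j-x_i)(\pi_j-\bar\pi_i). \tag{2}$$
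Rearranging gives
$$4D_i=\sum_{j,l\sim i}(x_j-x_l)\pi_j+(4-d_i)\sum_{j\sim i}(x_j-x_i)\pi_j. \tag{3}$$

Call $i$ *guarded* if $i$ and all $j\sim i$ have degree at most 3, and at most one $j\sim i$ has degree exactly 3.

**Lemma 1.** *If $Z$ contains all unguarded spreaders, then $D\ge\delta/8-26\sum_{i\in Z}\delta_i$.*

*Proof.* An $A$ at $j$ earns at least $4-d_j$, and a $B$ at $l$ earns at most $6d_l-16$.

Let $i$ be guarded. The first sum in (3) is the sum of $\pi_j-\pi_l$ over pairs of neighbors with $x_j=1$ and $x_l=0$. If $d_l\le2$, then $\pi_l<0<\pi_j$. If $d_l=3$, then $d_j\le 2$ and $\pi_l\le2\le\pi_j$. So this sum is nonnegative.

In the second sum, a $B$ adjacent to an $A$ at $i$ earns at most $6d_j-18\le0$, while an $A$ earns at least 1. Thus $D_i\ge\frac14(1-x_i)\delta_i$.

Payoffs lie in $[-16,8]$, so $D_i\ge-24\delta_i$ for every $i$. Now sum over $i$, using $\sum_i(1-x_i)\delta_i=\delta/2$. ∎

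## S2 The Placement

### S2.1 One Block

Let $z$ be a large constant and $b\ge4z^9$ an integer. Choose $J\ge1$ with $z^9\le b4^{-J}<4z^9$. For $0\le k\le2J$, define
$$m_k=4^{\max(k-J,0)},\qquad \ell_k=\frac{b}{\sqrt{2^km_k}},\qquad z_k=z\,2^{\min(k,2J-k)/6},\qquad r_k=\frac{\ell_k}{z_k^4}.$$
These satisfy
$$m_k\ell_k=\frac{z^3b}{z_k^3},\quad \ell_k\ge z_k^9,\quad r_{k+1}\le2^{-5/6}r_k,\quad \sum_k z_k^{-1/2}\lesssim z^{-1/2},\quad \sum_kz_k^{-1}\lesssim z^{-1}. \tag{4}$$

A *cell* is a rectangle with its own coordinates $[1,w]\times[1,w']$. Its first column is its *front*. A *block* is a cell of level 0 with both sides in $[b,3b]$. A cell of level $k<2J$ has three parts.

1. **Children.** Cut the lowest $\lfloor w'/2\rfloor$ rows into $q_k=m_{k+1}/m_k\in\{1,4\}$ side-by-side rectangles whose widths differ by at most one. Each is a cell of level $k+1$, rotated so that its front is its top row.

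2. **Hall.** The next $\lfloor z_k^4\rfloor$ rows consist of spreaders, except for fact-checkers in column $w$.

3. **Slabs.** Cut the remaining rows into $\lfloor z_k^2\rfloor$ side-by-side rectangles whose widths differ by at most one. Let $R_k=\lfloor\ell_k/z_k^2\rfloor$. In each slab's own coordinates, put fact-checkers on $\{3\}\times[1,R_k]$ and on the whole perimeter except $(2,1)$. The path $\{2\}\times[1,R_k]$ is the *neck*. The other spreaders of the slab form the *room*.

A cell of level $2J$ is a *leaf*. Its spreaders are $(1,4)$ and the non-perimeter sites $(y_1,y_2)$ satisfying
$$y_2\equiv0\pmod 4\qquad\text{or}\qquad y_1\equiv4\lfloor y_2/4\rfloor\pmod 8 .$$
This is a brick pattern of maximum degree 3, whose sites of degree 3 lie in $4\mathbb Z^2$.

There are $m_k$ cells of level $k$, and their sides are $\asymp\ell_k$. Indeed, without rounding the sides evolve by $(w,w')\mapsto(w'/2,w/q_k)$. The area is therefore $\asymp\ell_k^2$, and the aspect ratio has period two as long as $q_k$ is constant. Accumulated rounding errors are at most 4. By (4), all the parts fit when $z$ is large.

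By induction, the perimeter of a cell consists of fact-checkers except for a *door* on its front. The door is the end of the hall, or the site $(1,4)$ in a leaf. A child's door opens onto its parent's hall. Hence the set $H$ of spreaders in a block is connected, and $|H|\asymp b^2$. Every spreader in a leaf, except possibly its door, is guarded. The number of fact-checkers in a block is
$$O\Big(\sum_{k<2J}m_kz_k^2\ell_k+m_{2J}\ell_{2J}^2\Big)=O(z^9b). \tag{5}$$

Let $o_Q$ be the lowest door site of a cell $Q$, in its own coordinates. Let $o$ be that of the block.

### S2.2 Joining the Blocks

Assume $b\le L/2$. Fill column $L-1$ of the torus with fact-checkers and column $L$ with spreaders. Cut the rest into a grid of tiles with sides in $[b+4,3b]$.

In a tile $[1,w]\times[1,w']$, fill row 1 with spreaders and put a block on $[5,w]\times[2,w']$, so that $o=(5,y_o)$ for some $y_o$. Join $e_0=(3,1)$ to $o$ by the *link* of spreaders
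$$e_1=(3,2),\ \dots,\ (3,y_o),\ e_{R-1}=(4,y_o),$$
and write $e_R=o$. Here $R\asymp b$. All other sites of the tile are fact-checkers.

This placement is admissible, and every spreader outside the blocks is guarded. By (5),
$$|C|\lesssim z^9N/b. \tag{6}$$

## S3 Energy Estimates in a Block

For $g:H\to\mathbb R$, let $\mathcal E(g)$ be the sum of $(g(u)-g(v))^2$ over the edges of $H$. For symmetric $g$ on $H\times H$, let $\mathcal E_2(g)=\sum_v\mathcal E(g(\cdot,v))$.

For a signed measure $\mu$ of total mass zero, define the norm $\|\mu\|=\sup_g|\mu(g)|/\sqrt{\mathcal E(g)}$, taken over nonconstant $g$. By Thomson's principle, $\|\mu\|^2$ is the least energy of a flow with divergence $\mu$. Writing $[u]$ for a point mass, $\|[u]-[v]\|^2$ is effective resistance.

Let $\nu$ be uniform on $H$. Let $\nu_Q$ be uniform on the spreaders of $Q$ outside its children. If $Q$ has level $k$, there are $\asymp\ell_k^2$ of these.

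**Lemma 2.** *For a cell $Q$ of level $k$, any child $Q'$ of $Q$, and any $u\in H$,*
$$\|\nu_Q-[o_Q]\|^2\lesssim r_k,\quad \|[o_Q]-[o_{Q'}]\|^2\lesssim r_k,\quad \|\nu-[o]\|^2\lesssim \frac b{z^4},\quad \|[u]-[o]\|^2\lesssim b .$$
*Resistances within a leaf are $O(r_{2J})$.*

*Proof.* Any two sites of a $w\times w$ grid have resistance $O(\log 2w)$ [11]. In a $w\times w'$ grid with $w\le w'$, we can spread a unit flow over a cross-section and carry it along $w$ parallel lines. This gives resistance $O(w'/w+\log2w)$.

Resistances within a hall are therefore $O(r_k)$. A room is the union of two overlapping rectangles, so resistances within a slab are $O(R_k+z_k^2+\log\ell_k)=O(R_k)$. In a leaf, the spreaders in $4\mathbb Z^2$ form a grid whose edges can be routed along paths of bounded length, and every spreader is within bounded distance of this grid. Resistances there are $O(\log\ell_{2J})=O(r_{2J})$.

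Each slab has $\nu_Q$-mass $O(z_k^{-2})$. Moving this mass into the hall costs energy $O(z_k^{-4}R_k)$. These flows are edge-disjoint, so their total energy is $O(z_k^{-2}R_k)=O(r_k)$. Together with the bound for halls and convexity of the norm, this proves the first two estimates.

The last two follow from the triangle inequality along the chain of ancestors of a cell, since $\sum_k\sqrt{r_k}\lesssim\sqrt{r_0}$. ∎

The next lemma expresses that two lineages meet quickly.

**Lemma 3.** *If $g$ is symmetric on $H\times H$ and vanishes on the diagonal, then*
$$|(\nu\otimes\nu)(g)|+|([o]\otimes\nu)(g)|\lesssim\sqrt{\frac{\mathcal E_2(g)}{z^4b}}.$$

*Proof.* We use $|\mu(g(\cdot,v))|\le\|\mu\|\sqrt{\mathcal E(g(\cdot,v))}$ together with
$$\sum_v\nu'(v)\sqrt{\mathcal E(g(\cdot,v))}\le\sqrt{\gamma\,\mathcal E_2(g)}, \tag{7}$$
which holds for any probability measure $\nu'$ with atoms at most $\gamma$.

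Let $I_k$ be the average of $(\nu_Q\otimes\nu_Q)(g)$ over cells of level $k$. For a child $Q'$ of $Q$, symmetry gives
$$(\nu_Q\otimes\nu_Q-\nu_{Q'}\otimes\nu_{Q'})(g)=\big((\nu_Q-\nu_{Q'})\otimes(\nu_Q+\nu_{Q'})\big)(g).$$
By Lemma 2, $\|\nu_Q-\nu_{Q'}\|^2\lesssim r_k$. Cells of one level are disjoint, so the average of $(\nu_Q+\nu_{Q'})/2$ over all $Q'$ of level $k+1$ has atoms $O(1/(m_k\ell_k^2))$. By (7) and (4),
$$|I_k-I_{k+1}|^2\lesssim\frac{r_k\,\mathcal E_2(g)}{m_k\ell_k^2}=\frac{\mathcal E_2(g)}{z^3b\,z_k}.$$

In a leaf, $\nu_Q(g(\cdot,v))=(\nu_Q-[v])(g(\cdot,v))$, so the same bound with $k=2J$ holds for $I_{2J}^2$. Summing over levels and using (4) gives $|I_0|\lesssim\sqrt{\mathcal E_2(g)/(z^4b)}$.

Finally, for the block $Q$, the measures $\nu$, $[o]$ and $\nu_Q$ are within $O(\sqrt{r_0})$ of each other. By (7), both quantities in the lemma differ from $I_0$ by $O(\sqrt{r_0\mathcal E_2(g)/b^2})$. ∎

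Let $Z\subset H$ consist of the spreaders in halls and slabs, together with the doors of leaves. It contains all unguarded sites of $H$. The next lemma expresses that meeting in $Z$ is slower.

**Lemma 4.** *There is a symmetric $f:H\times H\to[0,1]$ with $f(u,u)=\mathbf 1_Z(u)$, $f(o,\cdot)=\mathbf 1_{\{o\}}$, and*
$$\mathcal E_2(f)\lesssim z^2b,\qquad(\nu\otimes\nu)(f)\lesssim z^{-2}.$$

*Proof.* We partition $Z$ into sets $P$, each with a depth function $t$ that takes positive integer values on $P$ and is zero elsewhere. Depth changes by at most one along an edge, and at most $\kappa_P$ edges join any two consecutive depths. Put
$$f(u,v)=\frac{\min(t(u),t(v))}{\max(t(u),t(v))}$$
when $u,v$ lie in the same set, and $f(u,v)=0$ otherwise. For $v\in P$ of depth $t$,
$$\mathcal E(f(\cdot,v))\le\kappa_P\Big(\frac1t+\sum_{y\ge t}\frac{t^2}{y^2(y+1)^2}\Big)\le\frac{2\kappa_P}{t}.$$

Each slab of level $k$ is one set. Its depth runs from 1 to $R_k$ along the neck and equals $R_k$ in the room. Here $\kappa_P=1$, so the slab contributes $O(\log\ell_k+\ell_k^2/(z_k^2R_k))=O(\ell_k)$ to $\mathcal E_2(f)$.

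In a hall, mark the first column and each column containing a site adjacent to a spreader outside the hall. There are $O(z_k^4)$ marked columns. Each of their $O(z_k^8)$ sites is a singleton of depth 1 and contributes $O(1)$. Doors of leaves are also singletons.

The unmarked columns form $O(z_k^2)$ runs. Each run is one set, with depth equal to the distance from the nearest marked column. Then $\kappa_P\le2z_k^4$, and the run contributes $O(z_k^8\log\ell_k)$.

Since $\ell_k\ge z_k^9$, a cell contributes $O(z_k^2\ell_k+z_k^{10}\log\ell_k)=O(z_k^2\ell_k)$. By (4), the total is $O(z^2b)$. Every set has $O(b^2/z^2)$ sites, which gives the bound on $(\nu\otimes\nu)(f)$. ∎

## S4 Proof of Theorem 1

We add to $M$ a correction that cancels the negative term in Lemma 1. The perturbed test function and the Doob transform used here are standard devices. Set $\varepsilon=1/2000$, and let $S$ consist of $H$ and its link.

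**Lemma 5.** *If $z$ is a sufficiently large absolute constant, there is a symmetric $\psi$ on $S\times S$ with $|\psi|\le8$ and $\sum_{u\ne v}\psi(u,v)\ge0$ such that $\Psi_S=\sum_{u,v}\psi(u,v)\chi(u,v)$ satisfies, in every state of the whole population,*
$$\mathcal G_0\Psi_S\ge2\sum_{u\in Z}\delta_u-8\varepsilon\sum_{u\in S}\delta_u .$$

*Proof.* **Step 1: an auxiliary walk.** Suppose $g\ge0$ on $H$, $g(o)=0$, and
$$\sum_{v\sim u}c_{uv}(g(u)-g(v))=w_u\qquad(u\in H\setminus\{o\}),$$
with symmetric $c$ and all $c_{uv},w_u\in[1,4]$. Summation by parts and Lemma 2 give
$$\mathcal E(g)\le4|H|\,\nu(g)\lesssim b^2\sqrt{b\,\mathcal E(g)/z^4}.$$
Applying Lemma 2 once more,
$$\max g\lesssim\sqrt{b\,\mathcal E(g)}\lesssim b^3/z^2. \tag{8}$$

Let $\Delta g(u)=\sum_{v\sim u}(g(v)-g(u))$. Let $\varphi$ be the principal Dirichlet eigenfunction of $S$. Thus $\varphi>0$ and $-\Delta\varphi=\lambda\varphi$ on $S$, and $\varphi=0$ elsewhere. Normalize by $\varphi(o)=1$. A test function equal to 1 on $H$ and linear along the link gives $\lambda\le1/(R|H|)\lesssim b^{-3}$.

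The maximum principle and (8), with $c=w=1$, give $0\le\varphi-1\lesssim z^{-2}\max_H\varphi$ on $H$. Hence $1\le\varphi\le2$ on $H$. Summing the eigenvalue equation over the sites beyond a link edge shows that $\varphi$ increases along the link, and that
$$\varphi(e_1)=\lambda W,\qquad W:=\sum_{u\in S}\varphi(u)\asymp b^2 .$$

Consider the walk on $S$ that jumps from $u$ to $v\sim u$ at rate $\varphi(v)/\varphi(u)$. It is reversible, with conductances $\varphi(u)\varphi(v)$ and stationary law $\varpi\propto\varphi^2$. Let $T_v$ be the hitting time of $v$. The mean time to go from $e_i$ to $e_{i+1}$ is
$$\frac{\sum_{j\le i}\varphi(e_j)^2}{\varphi(e_i)\varphi(e_{i+1})}\le i .$$
With (8) for starting points in $H$, this gives $\max_u\mathbb E_uT_o\lesssim b^3/z^2$.

Aldous [12] proved that the total variation mixing time of a finite, irreducible, reversible continuous-time chain is at most a universal constant times
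$$\max_{u,u'}\sum_v\varpi(v)\,|\mathbb E_uT_v-\mathbb E_{u'}T_v| .$$
The function $v\mapsto\mathbb E_uT_v-\mathbb E_oT_v$ is at most $\mathbb E_uT_o$, and has $\varpi$-mean zero by the random target identity. The displayed maximum is therefore at most $4\max_u\mathbb E_uT_o$. So our walk mixes in time $O(b^3/z^2)$.

**Step 2: when and where two walks meet.** Start two independent copies at $u$ and $v$. Let $\tau(u,v)$ be their mean meeting time, with maximum $\tau_*$. Let $h(u,v)$ be the probability that they first meet in $Z$. The Dirichlet form of the pair, taken with respect to the weights $\varphi(u)^2\varphi(v)^2$, dominates $\mathcal E_2$ because $\varphi\ge1$ on $H$.

The pair generator maps $\tau$ to $-1$ off the diagonal, so $\mathcal E_2(\tau)\lesssim b^4\tau_*$. Lemma 3 gives $(\nu\otimes\nu)(\tau)\lesssim\sqrt{b^3\tau_*/z^4}$. Run both walks until each is within total variation distance $1/8$ of $\varpi$. Since the link has $\varpi$-mass $O(1/b)$, we get
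$$\tau_*\le O(b^3/z^2)+O\big(\sqrt{b^3\tau_*/z^4}\big)+\big(\tfrac14+O(1/b)\big)\tau_* .$$
Thus $\tau_*\lesssim b^3/z^2$, and
$$\lambda\tau_*\lesssim z^{-2}. \tag{9}$$

The function $h$ minimizes the pair Dirichlet form among functions equal to $\mathbf 1_Z$ on the diagonal. Compare it with $f$ from Lemma 4, extended by zero. The link adds only $O(1)$ to the energy of $f$, because $f(o,\cdot)=\mathbf 1_{\{o\}}$. Hence $\mathcal E_2(h)\lesssim z^2b$. Applying Lemma 3 to $h-f$ gives
$$(\nu\otimes\nu)(h)+([o]\otimes\nu)(h)\lesssim1/z .$$

A walk from $e_1$ must reach $o$ before it can meet the other walk in $Z$. An independent stationary walk is still stationary at that time. So $\varpi(h(e_1,\cdot))\le\varpi(h(o,\cdot))$. The link has only $O(b)$ sites, and therefore
$$\sum_v\varphi(v)h(e_1,v)\lesssim \frac Wz,\qquad\sum_{u,v}\varphi(u)\varphi(v)h(u,v)\lesssim\frac{W^2}z. \tag{10}$$

**Step 3: the correction.** Put
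$$F=\varepsilon-h-6\lambda\tau,\qquad\psi(u,v)=\varphi(u)\varphi(v)F(u,v),$$
and extend $\psi$ by zero outside $S\times S$. For large $z$, (9) and (10) give
$$-2\le F\le\varepsilon,\qquad\sum_v\varphi(v)F(e_1,v)\ge0,\qquad\sum_{u\ne v}\psi(u,v)\ge0. \tag{11}$$

Let $\mathcal L$ be the sum of $\Delta$ acting on each of two coordinates. Off the diagonal, $\mathcal G_0\chi(u,v)=\mathcal L\chi(u,v)$. On the diagonal, the left side is 0 and the right side is $2\delta_u$. Since $\mathcal L$ is symmetric,
$$\mathcal G_0\Psi_S=\sum_{u,v}(\mathcal L\psi)(u,v)\,\chi(u,v)-2\sum_u\psi(u,u)\,\delta_u. \tag{12}$$

We claim that the first sum is nonnegative. For distinct $u,v\in S$, the eigenvalue equation gives
$$\mathcal L\psi(u,v)=\varphi(u)\varphi(v)\big(6\lambda-2\lambda F(u,v)\big)\ge4\lambda\varphi(u)\varphi(v).$$
The only other contributing pairs are $(e_0,v)$ and $(v,e_0)$ with $v\in S$, where $\mathcal L\psi=\lambda W\varphi(v)F(e_1,v)$.

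Let $S'=\{v\in S:x_v\ne x_{e_0}\}$ and $W'=\sum_{v\in S'}\varphi(v)$. Pairs inside $S$ contribute at least $8\lambda W'(W-W')$. By (11), the other pairs contribute
$$2\lambda W\sum_{v\in S'}\varphi(v)F(e_1,v)\ge-4\lambda W\min(W',W-W')\ge-8\lambda W'(W-W').$$
This proves the claim. Finally, $\psi(u,u)=\varphi(u)^2(\varepsilon-\mathbf 1_Z(u))\le4\varepsilon-\mathbf 1_Z(u)$, so (12) proves the lemma. ∎

**Fixation probabilities.** Fix $z$ as in Lemma 5. Take $b=\lfloor\eta\min(L,\beta^{-1/2})\rfloor$ for a small absolute constant $\eta$. Choose $L_0$ and $\beta_0$ so that $b\ge4z^9$ and all copying rates are at most 2. Then (6) gives $|C|=O(\sqrt N+N\sqrt\beta)$.

Define
$$\Phi=M+13\beta\sum_S\Psi_S,$$
where the sum runs over all blocks. This equals $0$ and $n$ in the two absorbing states. A flip changes $\sum_S\Psi_S$ by $O(b^2)$, and $\beta b^2\le\eta^2$. For small $\eta$, each increment of $\Phi$ is thus within $1/2$ of the increment of $M$. In particular, $\Phi\ge M/2$. By (2) and Lemmas 1 and 5,
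$$\mathcal G_\beta\Phi\ge\beta\big(\tfrac18-104\varepsilon-O(\beta b^2)\big)\delta\ge\beta\delta/32 .$$

Let $a=\beta/150$. The total flip rate is at most $2\delta$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. Hence
$$\mathcal G_\beta e^{-a\Phi}\le e^{-a\Phi}\,\delta\,\big(-a\beta/32+\tfrac92a^2\big)\le0 .$$
By optional stopping, from any state $x$,
$$\mathbb P_x(B\text{ fixates})\le\frac{e^{-a\Phi(x)}-e^{-an}}{1-e^{-an}}\le e^{-\beta M/300}. \tag{13}$$

In states with one $A$, $\Phi$ lies in $[1/2,3/2]$. Its average over these states is at least 1, because $\sum_{u\ne v}\psi(u,v)\ge0$. Similarly, in states with one $B$, $n-\Phi$ lies in $[1/2,3/2]$ and has average at most 1. Averaging the first inequality of (13) gives
$$\rho_A\ge\frac{a(1-a)}{1-e^{-an}}\ge(1-a)\Big(\frac1n+\frac a2\Big),\qquad
\rho_B\le\frac{ae^{3a/2}}{e^{an}-1}\le\frac1n\,e^{3a/2-an/2}.$$
Since $n$ is large and $a$ is small, Theorem 1 follows. ∎

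## S5 Proof of Theorem 2

Fix $\Gamma\ge1$ and let $s=\min(n,\lceil\Gamma/\beta\rceil)$. Start from one uniformly placed $A$, and stop at the time $\zeta$ when $M$ first reaches $0$ or $s$. With $p=|C|/n$, the hypotheses give
$$s\to\infty,\qquad\beta s=O(1),\qquad p\sqrt s\to0 .$$
Constants may now depend on $\Gamma$ and on any fixed radius or local function.

### S5.1 Few Flips Occur near Fact-checkers

Let $\delta^{(r)}$ be the sum of $\delta_i$ over spreaders within lattice distance $r$ of $C$.

**Lemma 6.** *For each fixed $r$,*
$$\mathbb E\int_0^\zeta\delta\,dt=O(s),\qquad\mathbb EM_\zeta=O(1),\qquad\mathbb E\int_0^\zeta\delta^{(r)}\,dt=o(s).$$

*Proof.* Let $\mathcal N$ count the flips up to time $\zeta$, and let $\mathcal N_r$ count those within distance $r$ of $C$. The two integrals have expectations comparable to $\mathbb E\mathcal N$ and $\mathbb E\mathcal N_r$.

At flips, $M$ takes steps $\pm1$ with conditional mean $O(\beta)=O(1/s)$. For any such walk and a large constant $K$, the function $1-e^{-KM/s}$ decreases in mean by $\Omega(s^{-2})$ per step. So from any initial value $M_0$,
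$$\mathbb E\mathcal N\lesssim sM_0. \tag{14}$$
This gives the first claim, and also $\mathbb EM_\zeta\le1+O(\beta)\mathbb E\mathcal N=O(1)$.

**Neutral drift.** First run the process with $\beta=0$, keeping the same $s$. Then $\mathbb E_0x_i(t)=1/n$ for all $i$ and $t$. Every edge with disagreeing endpoints has an $A$ endpoint, so $\mathbb E_0\delta^{(r)}(t)\lesssim p$.

A set of $m\le N/2$ sites of the torus has $\Omega(\sqrt m)$ boundary edges. Applying this to the minority strategy gives
$$\sqrt{\min(M,n-M)}\lesssim\delta+Y,$$
where
$$Y=\#\{A\text{ players adjacent to }C\}+|C|\,\mathbf 1_{\{M>n/2\}}.$$
Since $\mathbb E_0M_t=1$, we have $\mathbb E_0Y_t\lesssim p$.

The expected number of flips remaining at time $t$ is
$$\Lambda(t)=\mathbb E_0[M_t(s-M_t);\,t<\zeta],$$
which is nonincreasing in $t$. For $M\le s$ we have $M(s-M)\le s^{3/2}\sqrt{\min(M,n-M)}$. Integrating up to time $t$ gives $t\Lambda(t)\lesssim s^{3/2}(s+pt)$. Thus
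$$\mathbb E_0\mathcal N_r\lesssim pt+\Lambda(t)\lesssim pt+s^{5/2}/t+ps^{3/2}.$$
If $p>0$, take $t=s^{5/4}/\sqrt p$ to get $\mathbb E_0\mathcal N_r\lesssim s\,(p\sqrt s)^{1/2}=o(s)$. If $p=0$, then $\mathcal N_r=0$.

**Adding selection.** Let $P_\beta$ be the transition kernel of the chain observed at flips. Then $P_\beta=(1+O(\beta))P_0$ entrywise, so
$$\sum_{x'}\frac{P_\beta(x,x')^2}{P_0(x,x')}=1+O(\beta^2).$$
Normalize the summands to obtain a kernel $P'=(1+O(\beta))P_0$. The bound (14) also holds for $P'$.

Fix $K$. For a path of length at most $Ks^2$, its probability under $P_\beta$ is at most $e^{O(K)}$ times the geometric mean of its probabilities under $P_0$ and $P'$. Sum over such paths that have not stopped before their last flip, and whose last flip is within distance $r$ of $C$. By Cauchy–Schwarz, the first $Ks^2$ flips contribute at most
$$e^{O(K)}\sqrt{\mathbb E_0\mathcal N_r\cdot\mathbb E'\mathcal N}=o(s)$$
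to $\mathbb E\mathcal N_r$. By (14) and the Markov property, later flips contribute at most $\mathbb P(\mathcal N>Ks^2)\,O(s^2)=O(s/K)$. Since $K$ is arbitrary, the lemma follows. ∎

### S5.2 The Average Drift

Put $\theta=5\beta/2$. Let $\mathcal A$ be the space of functions on $\{0,1\}^{\mathbb Z^2}$ that depend on finitely many sites and vanish on both constant configurations.

Suppose $g\in\mathcal A$ depends on $[-r,r]^2$. Let $\hat g$ be the sum of its translates over all boxes of that size in the torus that contain no fact-checker. A nonzero term requires a disagreeing edge in its box, so $|\hat g|\lesssim\delta\lesssim M$. Enlarging the box or shifting $g$ changes $\hat g$ by $O(\delta^{(r')})$, for some fixed $r'$.

By Lemma 6 and a diagonal argument, every subsequence has a further subsequence along which
$$\langle g\rangle=\lim\frac1s\,\mathbb E\int_0^\zeta e^{\theta M}\hat g\,dt$$
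exists for all $g\in\mathcal A$. This functional is linear, positive, shift invariant and independent of the choice of box.

**Lemma 7.** *Let $D_0$ and $\delta_0$ denote the functions of Section S1 at the origin of $\mathbb Z^2$, with no fact-checkers. Then $\langle D_0\rangle=-\frac54\langle\delta_0\rangle$.*

*Proof.* **Stationarity.** Let $\mathcal V$ be the neutral generator on $\mathbb Z^2$, which maps $\mathcal A$ into itself. A flip changes $\hat g$ by $O(1)$. Before time $\zeta$, it changes $e^{\theta M}$ by $O(\beta)$, and we have $\mathcal G_\beta e^{\theta M}=O(\beta^2\delta)$ and $\hat g=O(1/\beta)$. The product rule gives
$$\mathcal G_\beta(e^{\theta M}\hat g)=e^{\theta M}\,\widehat{\mathcal Vg}+O(\beta\delta+\delta^{(r')}).$$
By Lemma 6, $e^{\theta M}\hat g$ has expectation $O(1)$ at times $0$ and $\zeta$. Dynkin's formula, divided by $s$, yields
$$\langle\mathcal Vg\rangle=0\qquad(g\in\mathcal A). \tag{15}$$

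**Pairs.** By (15), the function $\alpha(y)=\langle\chi(0,y)\rangle$ is harmonic away from the origin. It is nonnegative and vanishes at the origin. Every such function on $\mathbb Z^2$ is a multiple of the potential kernel [13], so $\alpha(y)=O(\log(2+|y|))$.

Let $\alpha_m$ be the mean of $\alpha$ after $m$ steps of simple random walk from the origin. Then $\alpha_{m+1}-\alpha_m$ is $\alpha_1$ times the $m$-step return probability. Hence $\alpha_2=\alpha_1$ and $\alpha_3=\frac54\alpha_1$.

Put $\sigma=2x-1$. By shift invariance, $y\mapsto\langle\sigma_y-\sigma_0\rangle$ is additive. Its absolute value is at most $2\alpha(y)$, which is sublinear. It is therefore zero.

**Triples.** Define
$$\omega(u,v,y)=\langle\sigma_y-\sigma_u\sigma_v\sigma_y\rangle.$$
By the preceding paragraph, $\omega$ is symmetric. Also $|\omega(u,v,y)|\le2\alpha(u-v)$, so $\omega$ vanishes whenever two arguments coincide. By (15), it is harmonic for three independent simple random walks $X^1,X^2,X^3$ at distinct positions.

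Three such walks from distinct sites avoid all collisions up to time $t$ with probability $O((\log t)^{-3})$. This is Proposition 1.3 of Ref. [8]; see also Ref. [9]. Optional stopping and Cauchy–Schwarz give
$$|\omega(u,v,y)|\lesssim\big(\mathbb E\,\alpha(X^1_t-X^2_t)^2\big)^{1/2}(\log t)^{-3/2}\lesssim(\log t)^{-1/2}.$$
Letting $t\to\infty$ shows that $\omega=0$.

**The drift.** Choose independent uniform neighbors $j,l$ of the origin, and a uniform neighbor $y$ of $j$. Put
$$U=x_jx_y(1-x_l),\qquad U'=(1-x_j)(1-x_y)x_l .$$
By (3), $D_0$ is the average of $16(U-2U')$ over these choices. We have the identities
$$U-U'=\tfrac14(\sigma_j-\sigma_l+\sigma_y-\sigma_j\sigma_l\sigma_y),$$
$$U+U'=\tfrac12\big(\chi(j,l)+\chi(y,l)-\chi(j,y)\big).$$
The first shows that $\langle U\rangle=\langle U'\rangle$. By the second, each averages to $(\alpha_2+\alpha_3-\alpha_1)/4=5\alpha_1/16$. Hence $\langle D_0\rangle=-5\alpha_1$, while $\langle\delta_0\rangle=4\alpha_1$. ∎

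### S5.3 Fixation Probabilities

Let $\Theta(M)=(e^{\theta M}-1)/\theta$. By (2),
$$\mathcal G_\beta\Theta(M)=\beta e^{\theta M}\big(D+\tfrac54\delta+O(\beta\delta)\big).$$
The sums $D$ and $\delta$ differ from $\hat D_0$ and $\hat\delta_0$ by $O(\delta^{(r)})$, for a fixed $r$. Lemma 7 holds for every subsequential limit. Together with Lemma 6 and Dynkin's formula, it gives
$$\Theta(s)\,\mathbb P(M_\zeta=s)=\Theta(1)+o(\beta s).$$
Since $\Theta(s)\ge s$,
$$\mathbb P(M_\zeta=s)=\frac{\Theta(1)}{\Theta(s)}+o(\beta). \tag{16}$$

It suffices to prove (1) along subsequences on which $\beta n$ is bounded or tends to infinity. In the first case, choose $\Gamma$ so large that $s=n$. Then (16) is exactly (1).

In the second case, fixation requires $M$ to reach $s=\lceil\Gamma/\beta\rceil$, so (16) gives $\rho_A\le\beta/\Gamma+o(\beta)$. Since $\Gamma$ is arbitrary, $\rho_A=o(\beta)$. The main term of (1) is also $o(\beta)$ in this case. This proves Theorem 2. ∎
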